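# Witness Density in Relational Causal Models with One-to-One Schemas: Tight Bounds for Intersections, Inapproximability for d-Connection

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Honavar (2015) repaired the *abstract ground graph* (AGG) of a relational causal model by requiring each intersection variable, and each of its edges, to be witnessed by one base item of one skeleton. We ask how far one witness can be improved to many. We study *one-to-one* schemas, in which every cardinality is one, as in both of their counterexamples. The *density* of a condition is the supremum, over skeletons, of the number of its witnesses divided by the size of the largest item class.

Every intersectable pair and co-intersectable tuple with paths of at most $h$ hops has density at least $1/(h+4)$, and for infinitely many $h$ some have density exactly $8/(h+6)$. These densities can be computed to any precision, and it is decidable whether they equal 1. The density of a *d*-connection, however, cannot be approximated. For every fixed $0<\varepsilon<1$, no algorithm distinguishes queries that are *d*-connected at every base item of some skeleton from queries that are *d*-connected at no more than an $\varepsilon$ fraction of the base items of any skeleton. This holds with three entity classes, even when relational *d*-separation is known to fail. The proof is a reduction from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick.

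## 1 INTRODUCTION

Causal questions often concern units that affect one another through typed relationships. The relational causal model (RCM) of Maier et al. (2010) describes such a domain by a template, which each relational skeleton instantiates as an ordinary causal graph. Maier et al. (2013a,b) proposed the AGG for reasoning about all of these graphs at once, and built a discovery algorithm on it.

Two relational paths may lead from the same base item to the same terminal item. The AGG records this possibility with an intersection variable (IV). Lee and Honavar (2015) tightened the criterion for IVs and introduced *co-intersectability* to decide which edges an IV should receive. They also showed that the repaired AGG can report a *d*-connection that no skeleton exhibits. Later work gave learning algorithms that depend less on the AGG (Lee and Honavar, 2016a,b), and argued for its completeness when every entity has degree at least two (Ahsan et al., 2022).

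**Motivation and Contributions.** Intersectability, co-intersectability and relational *d*-connection each ask for a single base item. An independence test, however, uses one row for every base item. A dependence that can be present in all rows differs from one that the cardinality constraints confine to a few, and the AGG does not tell them apart. We know of no earlier bounds on this quantity. For one-to-one schemas we prove the following.

(i) The smallest density of an intersectable pair or co-intersectable tuple with $h$ hops is $\Theta(1/h)$ (Theorem 1).

(ii) The density of each pair or tuple is computable, and density 1 has a decidable criterion (Theorem 2). Density 1 need not be attained (Example 2).

(iii) For *d*-connection with finite conditioning sets of unrestricted size, density 1 cannot be distinguished from density at most $\varepsilon$ (Theorem 3).

Thus the intersections in the repaired AGG can be labeled with their densities, but no computable representation can do this, even roughly, for *d*-connections.

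The closest earlier work is in group theory. Result (iii) starts from the undecidability theorem of Bowen et al. (2024, 2025). We amplify its gap and encode it in an RCM. Result (ii) rests on Lemma 2, which extends the theorem of Son (2026) that one-relator groups are sofic. There the relator holds at almost every point, whereas we need it to hold on an arbitrary fraction of the points. Our proof uses the same kind of cocycle repair as Son's. Poulin and Wróbel (2026) use local indicability for a related purpose.

## 2 PRELIMINARIES

### 2.1 RELATIONAL CAUSAL MODEL

We use the definitions of Lee and Honavar (2015), specialized to one-to-one schemas. A *schema* has entity classes, relationship classes with distinct participating entity classes, and attribute classes. Its *diagram* $\Delta$ is the bipartite graph joining each relationship class to its participants. We fix a base class $B$ and assume that $\Delta$ is connected, since other components play no role.

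A *skeleton* $\sigma$ is a finite graph with a set $\sigma(I)$ of items for each class $I$. Each relationship item is adjacent to exactly one entity of each participating class. **Throughout, every cardinality is one**: an entity is adjacent to at most one item of each relationship class. The *size* of $\sigma$ is $\|\sigma\|=\max_I|\sigma(I)|$.

A *relational path* $P$ is then a non-backtracking walk in $\Delta$. Its *hops* are its edges, and $\tilde P$ is its reverse. From an item $b$, at most one walk in $\sigma$ has class sequence $P$. We call it the *lift* of $P$. Under bridge burning semantics, the terminal set $P|_b$ consists of the last item of the lift if the lift exists and repeats no item. Otherwise it is empty. Path semantics (Lee and Honavar, 2016b) gives the same sets here. In particular,

$$c\in P|_b\iff b\in\tilde P|_c. \tag{1}$$

An RCM is a finite set of dependencies $R.X\to[I].Y$ that is acyclic on attribute classes. Each dependency gives the *ground graph* an edge $i.X\to j.Y$ whenever $i\in R|_j$. We write $P\in Q\bowtie R$ if the relational path $P$ results from concatenating $Q$ and $R$ and cancelling the backtracking at the junction.

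**Definition 1 (Witness).** Let $P\ne P'$ be relational paths from $B$ to a common class. An item $b\in\sigma(B)$ *witnesses*

- the pair $\langle P,P'\rangle$ if $P|_b\cap P'|_b\neq\emptyset$;
- the tuple $\langle Q,R,P,P'\rangle$, where $P\in Q\bowtie R$, if $R|_j\cap P|_b\cap P'|_b\ne\emptyset$ for some $j\in Q|_b$;
- the query $(\mathbf U,\mathbf V\mid\mathbf W)$ if $\mathbf U|_b$ and $\mathbf V|_b$ are *d*-connected given $\mathbf W|_b$ in the ground graph.

A pair is intersectable, and a tuple is co-intersectable, exactly when it has a witness in some skeleton. These two *intersection conditions* define the IVs and the IV edges of the repaired AGG. Relational *d*-separation says that a query has no witness in any skeleton.

**Definition 2 (Density).** The density of a pair, tuple or query $C$ is

$$\delta(C)=\sup_{\sigma\neq\emptyset}\frac{|\{b\in\sigma(B): b\text{ witnesses }C\}|}{\|\sigma\|}.$$

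### 2.2 SKELETONS AS PERMUTATIONS

Call a skeleton *full* if the edges between any two adjacent classes form a perfect matching. All classes then have the same size, so the ratio in Definition 2 is the fraction of bases that are witnesses.

Fix a spanning tree of $\Delta$ and orient the remaining edges. Let $S$ be the set of these edges and $F$ the free group on $S$. A walk $P$ spells an element $\mathsf{word}(P)\in F$. Distinct non-backtracking walks with the same ends spell distinct elements.

An *$F$-set* is a nonempty set $\Omega$ with a permutation $v\mapsto vs$ for each $s\in S$. A finite $F$-set defines a full skeleton with items $(v,I)$. A tree edge $IJ$ joins $(v,I)$ to $(v,J)$, and an edge $s$ from $I$ to $J$ joins $(v,I)$ to $(vs,J)$. Every nonempty full skeleton arises in this way.

For an intersection condition $C$, put $w_C=\mathsf{word}(P)\,\mathsf{word}(P')^{-1}\neq1$. For a path $A$, let $K(A)$ consist of the elements $\mathsf{word}(A_1)\,\mathsf{word}(A_2)^{-1}$, where $A_1\ne A_2$ are prefixes of $A$ that end in the same class. For a pair, put $K_C=K(P)\cup K(P')$. For a tuple, add $K(Q)$ and $\mathsf{word}(Q)K(R)\,\mathsf{word}(Q)^{-1}$.

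**Lemma 1.** (a) *A subgraph of a skeleton with at most $N$ items per class extends to a full skeleton of size $N$.*

(b) *For an intersection condition $C$, the density $\delta(C)$ is the supremum, over finite $F$-sets, of the fraction of points fixed by $w_C$ and moved by every element of $K_C$.*

*Proof.* For (a), pad every class to $N$ items and extend each matching to a perfect matching.

Existing lifts are unchanged by this extension, so only full skeletons matter in (b). There the lift of $P$ from $(v,B)$ ends at an item with first coordinate $v\,\mathsf{word}(P)$. Hence $vw_C=v$ says that the lifts of $P$ and $P'$ end together, and the conditions from $K_C$ say that no lift repeats an item. For a tuple, the lift of $R$ ends at the same item because $\mathsf{word}(Q)\,\mathsf{word}(R)=\mathsf{word}(P)$. ∎

### 2.3 RESULTS USED

Free groups are residually finite: any finitely many nontrivial elements act without fixed points on some finite $F$-set. We write $\langle\!\langle u\rangle\!\rangle$ for the normal closure of $u$. A group is *locally indicable* if each nontrivial finitely generated subgroup maps onto $\mathbb Z$.

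**Fact 1.** *Let $u\in F$ be nontrivial and cyclically reduced.*

(a) *No nonempty proper subword of $u$ lies in $\langle\!\langle u\rangle\!\rangle$* (Weinbaum, 1972).

(b) *If $u$ is not a proper power, then $F/\langle\!\langle u\rangle\!\rangle$ is locally indicable* (Brodskii, 1984; Howie, 1982).

(c) *Membership in $\langle\!\langle u\rangle\!\rangle$ is decidable, uniformly in $u$* (Magnus, 1932).

A *challenge* is a finite set $K\subset F$ with a list of accepted subsets of $K$. A subgroup $H$ *passes* if $H\cap K$ is accepted, and a point of an $F$-set passes if its stabilizer does. The *sofic value* is the supremum of the passing fraction over finite $F$-sets.

An *invariant random subgroup* is a random subgroup of $F$ whose law is invariant under conjugation. The *ergodic value* is the supremum of the passing probability over invariant random subgroups. It is at least the sofic value.

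**Fact 2** (Bowen et al., 2024, Theorem 1.10). *Given a challenge, one can compute a nondecreasing sequence converging to its sofic value and a nonincreasing sequence converging to its ergodic value.*

**Fact 3** (Bowen et al., 2024, Theorem 7.3, with Bowen et al., 2025, Theorem 1.1). *From a Turing machine one can compute a finite set $S$, a rational distribution on finitely many challenges, and a rational $\lambda>0$ with the following property. If the machine halts, then in some finite $F$-set a uniform point passes a random challenge with probability 1. Otherwise this probability is at most $1-\lambda$ in every finite $F$-set.*

## 3 DENSITY OF INTERSECTIONS

All our examples use one diagram, $\Delta_2$. Its entity classes are $B,E_a,E_t$. For each $s\in\{a,t\}$ it has two relationship classes $R_s,R'_s$ between $B$ and $E_s$. Put

$$\mathsf{path}(s)=[B,R_s,E_s,R'_s,B],$$

and let $\mathsf{path}(s^{-1})$ be its reverse. Concatenation gives a relational path $\mathsf{path}(f)$ for each reduced word $f$.

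In any skeleton, following the lift of $\mathsf{path}(s)$ defines a partial injection $b\mapsto bs$ on $\sigma(B)$, possibly with fixed points. We take the spanning tree that omits the edges from $R'_s$ to $B$. Then $F$ is free on $a,t$, and on a full skeleton these maps are its action.

### 3.1 THE WORST CASE

**Example 1.** For $n\ge1$, let

$$P=\mathsf{path}((at)^n)+[R_a,E_a],\qquad P'=\mathsf{path}((at)^n)+[R'_a,E_a].$$

Both paths have $8n+2$ hops. Let $b$ be a witness in any skeleton, and put $b_i=b(at)^i$ for $0\le i\le n$. The two lifts end together, so $b_na=b_n$. They repeat no item, so $b_ia\ne b_i$ for $i<n$.

Consequently $n-i$ is the least $j\ge0$ for which $a$ fixes $b_i(at)^j$. The item $b_i$ therefore determines $i$, and it then determines $b$ by injectivity. Hence there are at most $|\sigma(B)|/(n+1)$ witnesses.

This bound is attained. Take $\Omega=\mathbb Z_{n+1}\times\mathbb Z_2$. Let $a$ fix $(n,j)$ and send $(i,j)$ to $(i,j+1)$ for $i\neq n$. Choose $t$ so that $at$ sends $(i,j)$ to $(i+1,j)$. Then both points $(0,j)$ are witnesses.

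**Theorem 1.** *In a one-to-one schema, every intersectable pair and co-intersectable tuple whose paths have at most $h$ hops has density at least $1/(h+4)$. For each $h=8n+2$ with $n\geq1$, some such pair and some such tuple have density exactly $8/(h+6)$.*

*Proof.* A witness is certified by at most four lifts. A class can recur in a relational path only after at least four hops. The union of the lifts thus has at most $4(h/4+1)$ items per class, and Lemma 1(a) gives the lower bound.

Example 1 supplies the pair. The tuple $\langle P,[E_a],P,P'\rangle$ has the same witnesses. ∎

The example also limits dependence. Under the single dependency $[E_a].X\to[E_a].Y$, the variables $P.X$ and $P'.Y$ are not relationally *d*-separated. Yet every skeleton *d*-separates them at a fraction at least $n/(n+1)$ of its bases.

### 3.2 THE EXACT VALUE

Searching through skeletons gives lower bounds on a density, but gives no indication of when to stop. An intersection condition has a special feature: it requires only *one* word to fix a point. For such conditions, finite skeletons do as well as invariant random ones.

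**Lemma 2.** *Let $1\ne w\in F$ and let $K\subset F$ be finite. The challenge "$w\in H$ and $K\cap H=\emptyset$" has equal sofic and ergodic values.*

*Proof.* The proof is in the Appendix. ∎

**Theorem 2.** *Let $C$ be an intersection condition in a one-to-one schema.*

(a) *An algorithm, given the schema and $C$, computes $\delta(C)$ to any prescribed additive precision.*

(b) *$\delta(C)=1$ if and only if $K_C\cap\langle\!\langle w_C\rangle\!\rangle=\emptyset$. This criterion is decidable.*

(c) *If $C=\langle P,P'\rangle$, where the two paths have different first hops and different last hops, then $\delta(C)=1$.*

*Proof.* (a) By Lemmas 1 and 2, both sequences of Fact 2 converge to $\delta(C)$. Compute them until they are close enough.

(b) If the intersection is empty, the invariant subgroup $\langle\!\langle w_C\rangle\!\rangle$ passes, and Lemma 2 gives density 1. This direction also follows from Son (2026).

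Conversely, suppose that some $k\in K_C$ is a product of $\ell$ conjugates of $w_C^{\pm1}$. If a fraction $\alpha$ of a finite $F$-set consists of witnesses, then $w_C$ moves at most a fraction $1-\alpha$. So $k$ moves at most $\ell(1-\alpha)$, and it must move at least $\alpha$. Thus $\alpha\le\ell/(\ell+1)$. Decidability follows from Fact 1(c).

(c) The closed walk $P\tilde P'$ does not backtrack, even cyclically, so it spells $w_C$ in cyclically reduced form. Up to conjugation and inversion, each $k\in K_C$ is the word of a nontrivial closed subwalk of $P$ or of $\tilde P'$. The rest of the cycle is also a nontrivial closed walk. Neither of these two walks backtracks, so each uses an edge outside the spanning tree. The subwalk therefore spells a nonempty proper subword of $w_C$. Fact 1(a) and part (b) finish the proof. ∎

Part (c) covers the pairs for which both shared lengths in Lemma 1 of Lee and Honavar (2015) equal 1. For these pairs, their single witness improves to all but an arbitrarily small fraction of the bases. It does not always improve to all bases, as the group of Baumslag (1969) shows.

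**Example 2.** Let $P=\mathsf{path}(t^{-1}a^{-1}tat^{-1}at)$ and $P'=\mathsf{path}(a^2)$. This pair has density 1 by Theorem 2(c).

Suppose that $\sigma(B)$ is nonempty and every base is a witness. Then $a$ and $t$ are permutations, and $c=t^{-1}at$ satisfies $c^{-1}ac=a^2$. Let $n$ be the common order of $a$ and $c$. Then $a=c^{-n}ac^n=a^{2^n}$, so $n$ divides $2^n-1$.

If $n>1$, let $p$ be its least prime factor. The order of 2 modulo $p$ divides $\gcd(n,p-1)=1$, which is impossible. So $a$ is the identity. But then every lift of $P'$ repeats its base, and there are no witnesses, a contradiction.

## 4 INAPPROXIMABILITY OF DENSITY FOR D-CONNECTION

A *d*-connecting path can require many intersections at the same base. Lee and Honavar (2015) showed that the requirements along such a path can be incompatible. We show that even when they are compatible, one cannot determine how often they can be met.

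**Theorem 3.** *From a Turing machine and a rational $0<\varepsilon<1$, one can compute an RCM on a one-to-one schema with diagram $\Delta_2$ and a query $([B].X,[B].Y\mid\mathbf W)$, with $\mathbf W$ finite, such that:*

(a) *the query has a witness, so relational d-separation fails;*

(b) *if the machine halts, every base of some nonempty full skeleton is a witness;*

(c) *if it does not halt, every skeleton $\sigma$ has at most $\varepsilon|\sigma(B)|$ witnesses.*

### 4.1 THE CONSTRUCTION

A *chart* $\Gamma$ is a finite connected rooted graph whose arrows are labeled $a$ and $t$, with each label defining a partial injection. It *embeds at* $b$ if some injective, arrow-preserving map from $\Gamma$ to $\sigma(B)$ sends the root to $b$.

Replacing each arrow $s$ by a copy of $\mathsf{path}(s)$ turns $\Gamma$ into a skeleton $\sigma_\Gamma$. An inner item of a lift of $\mathsf{path}(s)$ determines where that lift starts. So an embedding of $\Gamma$ is the same as a rooted injective map $\sigma_\Gamma\to\sigma$ that preserves classes and edges.

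The theorem follows from two claims, both proved in the Appendix.

**Claim 1.** *From a Turing machine and $\varepsilon$, one can compute a nonempty finite list of charts with the following property. If the machine halts, some nonempty full skeleton admits an embedding of a listed chart at every base. Otherwise, in every skeleton, at most $\varepsilon|\sigma(B)|$ bases admit one.*

**Claim 2.** *From a nonempty finite list of charts, one can compute an RCM with diagram $\Delta_2$ and a query $([B].X,[B].Y\mid\mathbf W)$ whose witnesses, in every skeleton, are exactly the bases at which a listed chart embeds.*

*Proof of Theorem 3.* Apply Claim 2 to the list from Claim 1. This gives (b) and (c). For (a), take the root of $\sigma_\Gamma$ for any listed chart $\Gamma$. ∎

**Corollary 1.** *Consider queries to RCMs on one-to-one schemas with diagram $\Delta_2$.*

(a) *No algorithm approximates their density within a fixed additive error below $1/2$, or within a fixed factor.*

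(b) *Suppose that a procedure, given a model and a query, enumerates valid rational upper bounds on the density. For every $\varepsilon>0$, there is a query of density at most $\varepsilon$ on which it never outputs a number below 1.*

*Proof.* For small enough $\varepsilon$, either approximation in (a) would separate the two cases of Theorem 3 and decide the halting problem. If (b) failed, we could decide halting by running the machine and the procedure in parallel, until the machine halts or a bound below 1 appears. ∎

### 4.2 DENSITY AND THE WEAKER FAITHFULNESS CONDITIONS

Lee and Honavar (2015) proposed to base learning on adjacency-faithfulness and orientation-faithfulness between an RCM and its AGG. The dependences that these conditions assert among relational variables escape the limits above.

Fix finitely many relational variables, and let $h$ bound the hops in their paths and in the dependencies. Residual finiteness gives a full skeleton in which distinct paths of at most $h$ hops from any item end at distinct items. At every base, the chosen variables are then distinct single vertices of the ground graph. An AGG edge $P.X\to Q.Y$ with $P\in Q\bowtie R$ is a ground edge between these vertices, because $\mathsf{word}(Q)\,\mathsf{word}(R)=\mathsf{word}(P)$.

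So every edge and unshielded triple among the chosen variables appears at every base. The middle vertex of a triple is conditioned on exactly when its variable is. For finite conditioning sets, the dependences asserted by the two conditions therefore have density 1, and this density is attained.

## 5 CONCLUDING REMARKS

For one-to-one schemas, the single witness behind an IV or an IV edge can always be improved to density $\Omega(1/h)$, and in general no further. The best density for each intersection condition is computable. For *d*-connection it cannot be approximated, even on queries that are known to have a witness.

Three questions remain open here. The lower bound in Theorem 1 and the algorithms in Theorem 2 are proved only for cardinality one, and we do not know their analogues for mixed cardinalities. Theorem 3 uses conditioning sets of unbounded size, so marginal queries may behave differently. Finally, we do not know whether the density of an intersection condition is always rational.

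## APPENDIX

The proof of Lemma 2 needs two auxiliary lemmas. The first cuts all long directed paths in a group by deleting a sparse random set.

**Lemma 3.** *Let $G$ be a countable locally indicable group, $T\subset G$ a nonempty finite set, and $0<\varepsilon\le1$. There are $\tau_0\in T$, an integer $D\geq1$, and a random set $Z\subset G$ such that:*

- *the law of $Z$ is invariant under left translation, and $\Pr[1\in Z]\le\varepsilon$;*
- *$Z$ meets every sequence $g_0,\dots,g_D$ whose steps $g_{i-1}^{-1}g_i$ all lie in $\Sigma=\{\tau_0^{-1}\tau:\tau\in T,\ \tau\ne\tau_0\}$.*

*Proof.* We use induction on $|T|$. If $|T|=1$, take $Z=\emptyset$ and $D=1$.

Otherwise, fix $\tau_*\in T$. The group $G_0$ generated by $\tau_*^{-1}T$ is nontrivial, so it has a surjection $\varphi:G_0\to\mathbb Z$. Let $T'$ be the set of $\tau\in T$ that maximize $\varphi(\tau_*^{-1}\tau)$. Since $\varphi\ne0$, this is a proper subset of $T$. Apply induction to $T'$ and $\varepsilon/2$, obtaining $\tau_0,\Sigma',D',Z'$. Then $\varphi$ vanishes on $\Sigma'$. On $\Sigma\setminus\Sigma'$ it takes values in $[-c,-1]$ for some integer $c\ge1$.

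Choose an integer $q\ge2c/\varepsilon$. Each left coset of $G_0$ carries exactly $q$ functions $\eta$ to $\mathbb Z_q$ that satisfy $\eta(gg')=\eta(g)+\varphi(g')$ for $g'\in G_0$. Choose one uniformly on each coset, independently of the other cosets and of $Z'$. Put

$$Z=Z'\cup\eta^{-1}(\{0,\dots,c-1\}).$$

Its law is invariant, and $\Pr[1\in Z]\le\varepsilon$.

Along a sequence that avoids $Z$, the value of $\eta$ stays in $\{c,\dots,q-1\}$. Steps in $\Sigma'$ preserve it. Other steps lower it without wrapping around, so there are at most $q-1$ of them. Each run of steps in $\Sigma'$ has length at most $D'-1$. Hence $D=qD'$ suffices. ∎

The second lemma is the known finite approximation of invariant processes on free groups (Bowen, 2003; Elek and Lippner, 2010). We include a proof of the form we need. The *pattern at $g$* of a coloring $\kappa$ of $F$ is the function $f\mapsto\kappa(gf)$ on words of length at most $r$.

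**Lemma 4.** *Let $\kappa$ be a random coloring of $F$ with finitely many colors, invariant in law under left translation. For all $r$ and $\varepsilon>0$, there is a finite $F$-set $\Omega$ with a coloring $\chi$ such that:*

(a) *for every $v\in\Omega$, the function $f\mapsto\chi(vf)$, $|f|\le r$, is a pattern of positive probability;*

(b) *the frequency of each set of colors is within $\varepsilon$ of the probability that it contains $\kappa(1)$;*

(c) *no nontrivial element of length at most $r$ fixes a point.*

*Proof.* Let $\mu(\alpha)$ be the probability of pattern $\alpha$ at 1. For $s\in S$, let $\mu_s(\alpha,\beta)$ be the probability of $\alpha$ at 1 and $\beta$ at $s$. Invariance gives

$$\sum_\beta\mu_s(\alpha,\beta)=\mu(\alpha)=\sum_\beta\mu_s(\beta,\alpha),\qquad\sum_\alpha\mu(\alpha)=1.$$

These equations have integer coefficients. We may therefore keep the zero entries and perturb the positive ones to positive rationals that solve the same equations, changing $\mu$ by less than $\varepsilon$ in total.

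Let $N$ be a common denominator, and take $N\mu(\alpha)$ points of type $\alpha$. For each $s$, choose a permutation that sends exactly $N\mu_s(\alpha,\beta)$ points of type $\alpha$ to points of type $\beta$. Write $\alpha_v$ for the type of $v$, and put $\chi(v)=\alpha_v(1)$.

For each letter $s\in S^{\pm1}$, we have $\alpha_{vs}(f)=\alpha_v(sf)$ whenever both sides are defined. Induction on $|f|$ gives $\chi(vf)=\alpha_v(f)$ for $|f|\le r$. This proves (a) and (b). For (c), take the product with a finite $F$-set given by residual finiteness, and color it by the first coordinate. ∎

**Proof of Lemma 2.** Let $H$ be an invariant random subgroup that passes with probability $\gamma$, and let $0<\varepsilon\le 1$. We construct a finite $F$-set with passing fraction at least $\gamma-2\varepsilon$. The plan is to redefine one generator so that the required cycles close by free cancellation alone.

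*Step 1: normalization.* Inverting $w$, or conjugating $w$ and $K$ by the same element, changes neither $\gamma$ nor any passing fraction. So assume $w=u^m$, where $m\geq1$ and $u$ is cyclically reduced and not a proper power. By Fact 1(b), $G=F/\langle\!\langle u\rangle\!\rangle$ is locally indicable.

Replace $H$ by $H\cap\langle\!\langle u\rangle\!\rangle$. This subgroup is still invariant and passes with probability at least $\gamma$. Each coset $p\in H\backslash F$ now has a well-defined image $\bar p\in G$.

Choose a generator $x$ that occurs in $u$, with either exponent. The *source* of an occurrence of $x$ is the prefix of $u$ before it. The source of an occurrence of $x^{-1}$ is the prefix ending with it. When $u$ is read from $p$, an occurrence with source $z$ crosses the $x$-arrow that leaves $pz$.

The sources of two different occurrences differ by a subword of $u$. Since $u$ is cyclically reduced, that subword is neither empty nor all of $u$. By Fact 1(a), the sources have distinct images in $G$.

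Apply Lemma 3 to the set $T$ of these images, taking $Z$ independent of $H$. Let $z$ be the source with image $\tau_0$. Replace $u$ by the cyclic permutation $z^{-1}u^{\pm1}z$ that begins with the corresponding occurrence, read as $x$, and adjust $w$ and $K$ accordingly. The loop traced by $u$ in $G$ is translated by $\tau_0^{-1}$ and possibly reversed. Thus $u$ now begins with $x$, and the sources of all other occurrences have images in $\Sigma$.

*Step 2: rewriting the $x$-arrows.* All points of a $\langle u\rangle$-orbit in $H\backslash F$ have the same image in $G$. In each orbit whose size divides $m$ and whose image lies outside $Z$, choose a *leader*, uniformly and independently.

We will assign an element $\xi(p)\in F$ to each coset $p$. Given this assignment, define $\theta(p,f)$ by reading $f$ from $p$. Replace each crossing of an arrow $p'\to p'x$ by $\xi(p')$ if it is forward, and by $\xi(p')^{-1}$ if it is backward. Keep all other letters. The result depends only on $p$ and the group element $f$, and

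$$\theta(p,fg)=\theta(p,f)\,\theta(pf,g). \tag{2}$$

If $p$ is not a leader, put $\xi(p)=x$. If $p$ leads an orbit of size $d$, write $u^d=xy$ and put

$$\xi(p)=\theta(px,y)^{-1}.$$

The right side refers to $\xi$ at the points $pu^j$ with $0<j<d$, which are not leaders, and at points whose images lie in $\bar p\,\Sigma$. Leaders have images outside $Z$. By Lemma 3, a chain of leaders in which each refers to the next has at most $D$ members. So the recursion terminates, and $|\xi(p)|\le\Lambda:=|w|^D$.

Induction along the recursion gives $p\,\xi(p)=px$. Indeed, at a leader we have $px\,\theta(px,y)=pxy=p$. Hence, for all $p$ and $f$,

$$p\,\theta(p,f)=pf,\qquad|\theta(p,f)|\le\Lambda|f|. \tag{3}$$

At a leader $p$, the definition gives $\theta(p,u^d)=1$, and so $\theta(p,w)=1$. Expanding $\theta(p,u^jw)=\theta(p,wu^j)$ by (2) shows that $\theta(pu^j,w)=1$ throughout the orbit.

Call $p$ *good* if $\theta(p,w)=1$ and $pk\ne p$ for all $k\in K$. The coset $H$ is good whenever $H$ passes and $1\notin Z$. This has probability at least $\gamma-\varepsilon$.

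*Step 3: a finite copy.* Color each coset $p$ by the triple

$$\kappa(p)=\bigl(\xi(p),\ \xi(px^{-1}),\ \text{whether }p\text{ is good}\bigr).$$

There are finitely many colors. The coloring $f\mapsto\kappa(Hf)$ of $F$ is invariant in law. Translating it by $g$ replaces $(H,Z)$ by $(g^{-1}Hg,\bar g^{-1}Z)$, which has the same law, and the leaders remain uniform and independent.

Apply Lemma 4 with $r=\Lambda\ell$, where $\ell\ge2$ bounds the lengths of $w$ and of the elements of $K$. For $v\in\Omega$ with color $(\xi_1,\xi_2,\cdot)$, define

$$v*x=v\xi_1,\qquad v*x^{-1}=v\xi_2^{-1},$$

and put $v*s=vs$ for all other letters $s$. Extend $*$ to strings of letters.

Fix $v$. By Lemma 4(a), some outcome of the random construction satisfies $\chi(vf)=\kappa(Hf)$ for all $|f|\le r$. In that outcome, every string $f$ of at most $\ell$ letters satisfies

$$v*f=v\,\theta(H,f). \tag{4}$$

To prove (4), use induction on the length of $f$. By (3), the point $v\,\theta(H,f)$ has color $\kappa(Hf)$. The next letter $s$ therefore moves it by $\theta(Hf,s)$, and (2) completes the step.

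Taking $f=xx^{-1}$ and $f=x^{-1}x$ in (4) shows that the two new maps are mutually inverse. Thus $*$ is an action of $F$ on $\Omega$.

Suppose that $v$ has a good color. Then $v*w=v$ by (4). For $k\in K$, equation (3) gives $H\,\theta(H,k)=Hk\ne H$. So $\theta(H,k)$ is a nontrivial element of length at most $r$, and $v*k\ne v$ by Lemma 4(c). Hence $v$ passes under $*$. By Lemma 4(b), at least a fraction $\gamma-2\varepsilon$ of the points have good colors. ∎

**Proof of Claim 1.** Apply Fact 3, and form the conjunction of all challenges of positive probability. This is a single challenge. Let $\rho\ge1$ bound the lengths of its words. If the machine halts, every point of some finite $F$-set passes. Otherwise, at least a fraction $\lambda$ fails in every finite $F$-set.

*Step 1: amplifying the gap.* For an integer $J\geq1$, consider the condition that every point within distance $J\rho$ of $v$ passes. This is again a challenge, because $k$ fixes $vf$ exactly when $fkf^{-1}$ fixes $v$. In the halting case, every point of the same $F$-set passes it.

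In the non-halting case, let $\Omega$ be any finite $F$-set. Let $\Omega_i$ be the set of points at distance more than $i\rho$ from every failing point. These sets decrease with $i$, and $\Omega_J$ is the set that passes the amplified challenge. We may assume that $\Omega_J\neq\emptyset$. For some $0\le i<J$,

$$|\Omega_i\setminus\Omega_{i+1}|\le|\Omega|/J.$$

Restrict the generators to partial injections of $\Omega_i$, and extend them to permutations of $\Omega_i$. The ball of radius $\rho$ around a point of $\Omega_{i+1}$ lies in $\Omega_i$, so that point still passes the unamplified challenge. The new $F$-set must have a failing fraction of at least $\lambda$. Thus $\lambda|\Omega_i|\le|\Omega|/J$, and

$$|\Omega_J|\le|\Omega|/(\lambda J).$$

*Step 2: reducing to two generators.* Write $S=\{s_0,\dots,s_{n-1}\}$ and choose $J\ge2n/(\lambda\varepsilon)$. In any action of the free group on $a,t$, let $s_i$ act as $t^iat^{-i}$. The final challenge asks that at least one of $v,vt,\dots,vt^{n-1}$ pass the amplified challenge.

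In the non-halting case, its passing fraction is at most $n/(\lambda J)\le\varepsilon/2$. In the halting case, take $\Omega$ in which every point passes, and act on $\Omega\times\mathbb Z_n$ by

$$(v,i)t=(v,i+1),\qquad(v,i)a=(vs_i,i).$$

The elements $s_i$ act on $\Omega\times\{0\}$ as they do on $\Omega$. Hence every point passes the final challenge.

*Step 3: passing to charts.* Let $\rho'$ bound the word lengths in the final challenge. For a point $v$, let $\Gamma(v)$ be the chart of points and arrows traversed from $v$ by words of length at most $\rho'$. List the isomorphism types of $\Gamma(v)$ for passing points $v$. The list is computable: the charts have bounded size, and completing the partial injections of one realizes it in an action on the same points.

If a listed chart embeds at a point $v$ of an action, then a word of length at most $\rho'$ fixes $v$ exactly when it returns to the root of the chart. So $v$ passes if and only if a listed chart embeds at $v$. This settles the halting case.

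For the non-halting case, take any skeleton and extend $a$ and $t$ to permutations of $\sigma(B)$. Embeddings persist, so they occur at no more than $\varepsilon|\sigma(B)|/2$ bases.

Finally, add one chart to make the list nonempty. It is a simple path spelling $(at)^{n'}$, rooted at its start and with an $a$-loop at its end, where $n'\ge2/\varepsilon$. By Example 1, it embeds at no more than $\varepsilon|\sigma(B)|/2$ bases. ∎

**Proof of Claim 2.** For paths $P,P'$ from $B$ to a common class, possibly equal, define two tests on a base $b$:

$$\mathsf{meet}(P,P'):\ P|_b\cap P'|_b\ne\emptyset,\qquad\mathsf{miss}(P,P'):\ P|_b\not\subseteq P'|_b.$$

*Step 1: an embedding is a conjunction of tests.* Take a breadth-first spanning tree of $\sigma_\Gamma$ from its root. Let $P_p$ be the class sequence of the tree path to the item $p$, and let $I_p$ be the class of $p$. Use the following tests:

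- $\mathsf{meet}(P_p,P_p)$ for every item $p$;
- $\mathsf{meet}(P_p+[I_q],P_q)$ for every non-tree edge $pq$;
- $\mathsf{miss}(P_p,P_q)$ for all distinct items $p,q$ of the same class.

In a breadth-first tree, neither end of a non-tree edge is an ancestor of the other. So every sequence above is the class sequence of a simple path in $\sigma_\Gamma$, and is therefore a relational path. If $\Gamma$ embeds at $b$, all tests hold.

Conversely, suppose that all tests hold, and send $p$ to the unique element of $P_p|_b$. This map preserves classes and tree edges. The second family of tests preserves the remaining edges, and the third makes the map injective.

*Step 2: the model.* Give $B$ two attributes $X$ and $Y$. For each listed chart, number its tests $1,\dots,n$. Put $X_0=X$ and $X_n=Y$, and give $B$ fresh attributes $X_1,\dots,X_{n-1}$.

Suppose that test $j$ has paths $(P,P')$ ending in class $I$. Give $I$ a fresh attribute $L_j$, put $P'.L_j$ in $\mathbf W$, and add the dependency

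$$\tilde P.X_{j-1}\to[I].L_j.$$

Add one more dependency according to the type of the test:

$$\mathsf{meet}:\ \ \tilde P.X_j\to[I].L_j,\qquad\qquad\mathsf{miss}:\ \ P.L_j\to[B].X_j.$$

On attribute classes, the model consists of internally disjoint chains between $X$ and $Y$. Any cycle passes through $X$, which has no parent. So the model is acyclic.

*Step 3: its witnesses.* By (1), the ground graph consists of one link for each base $b$ and each test $j$ whose first path has $P|_b=\{c\}$. According to the type of the test, the link is

$$b.X_{j-1}\to c.L_j\leftarrow b.X_j\qquad\text{or}\qquad b.X_{j-1}\to c.L_j\to b.X_j.$$

Since $\tilde P|_c=\{b\}$, the vertex $c.L_j$ lies on no other link. The paths from $b.X$ to $b.Y$ are therefore exactly the chains whose links are all present at $b$.

An inner vertex $b.X_j$ is a non-collider that is not conditioned on, so it never blocks a chain. The vertex $c.L_j$ is conditioned on exactly when $c\in P'|_b$. In a $\mathsf{meet}$ link it is a collider without children, so it is open exactly when $c\in P'|_b$. In a $\mathsf{miss}$ link it is a non-collider, so it is open exactly when $c\notin P'|_b$.

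Thus a link is present and open exactly when its test holds. By Step 1, some chain is *d*-connecting exactly when some listed chart embeds at $b$. ∎

## References

Ahsan, R., Arbour, D., and Zheleva, E. (2022). Relational causal models with cycles: Representation and reasoning. *CLeaR*. arXiv:2202.10706.

Baumslag, G. (1969). A non-cyclic one-relator group all of whose finite quotients are cyclic. *J. Austral. Math. Soc.*, 10.

Bowen, L. (2003). Periodicity and circle packings of the hyperbolic plane. *Geom. Dedicata*, 102.

Bowen, L., Chapman, M., Lubotzky, A., and Vidick, T. (2024). The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

Bowen, L., Chapman, M., and Vidick, T. (2025). The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.

Brodskii, S. D. (1984). Equations over groups, and groups with one defining relation. *Siberian Math. J.*, 25.

Elek, G. and Lippner, G. (2010). Sofic equivalence relations. *J. Funct. Anal.*, 258.

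Howie, J. (1982). On locally indicable groups. *Math. Z.*, 180.

Lee, S. and Honavar, V. (2015). Lifted representation of relational causal models revisited: Implications for reasoning and structure learning. arXiv:1508.02103.

Lee, S. and Honavar, V. (2016a). On learning causal models from relational data. *AAAI*.

Lee, S. and Honavar, V. (2016b). A characterization of Markov equivalence classes of relational causal models under path semantics. *UAI*.

Magnus, W. (1932). Das Identitätsproblem für Gruppen mit einer definierenden Relation. *Math. Ann.*, 106.

Maier, M., Taylor, B., Oktay, H., and Jensen, D. (2010). Learning causal models of relational domains. *AAAI*.

Maier, M., Marazopoulou, K., Arbour, D., and Jensen, D. (2013a). A sound and complete algorithm for learning causal models from relational data. *UAI*.

Maier, M., Marazopoulou, K., and Jensen, D. (2013b). Reasoning about independence in probabilistic models of relational data. arXiv:1302.4381.

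Poulin, A. and Wróbel, K. (2026). Cost of one-relator groups. arXiv:2606.23506.

Son, J. (2026). Soficity of one-relator groups and reducible presentations. arXiv:2610.02213.

Weinbaum, C. M. (1972). On relators and diagrams for groups with one defining relation. *Illinois J. Math.*, 16.
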